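# Inverse Reinforcement Learning through Multi-Scale Structured Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how close to optimal an expert is for a reward learnt by classification. For the SCIRL algorithm, Klein, Geist, Piot and Pietquin bounded this gap by a classification error plus an error on the expert feature expectation, both multiplied by a concentration coefficient $C_f$. With $n$ rollouts, their bound is of order $C_f\,n^{-1/3}$. We train the classifier on many crude estimates of the feature expectation and a few accurate ones, each with its own tolerance. The feature expectation error then disappears from the bound, and the rate becomes $\sqrt{C_f/n}$. The method solves one convex program and no control problem. We prove that it is minimax optimal, up to a factor $\log n$, jointly in the numbers of demonstrations, rollouts, features and actions, the horizon and $C_f$. We also prove that no classifier escapes the cube root if rollouts are spread evenly.

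## 1 Introduction

Inverse reinforcement learning (IRL) looks for a reward that explains the behavior of an expert. SCIRL [11] does so without optimizing any policy. It trains a linear classifier whose features are an estimate of the expert feature expectation, and reads the learnt weights as a reward. The main theorem of [11], recalled in Sec. 2.2, says that the expert is near-optimal for this reward when both the classifier and the estimate are accurate. The second condition is expensive. Without a model of the dynamics, it calls for many rollouts from every demonstrated state.

Here, we show that this condition can be dropped. The states where the expert is badly suboptimal must be very rare, but a few rollouts reveal them. The states where it is slightly suboptimal are costly to detect, but more of them can be tolerated. We therefore use one training set per accuracy level (Sec. 3.1). The resulting bound holds for any classifier and involves only its training error (Sec. 3.2). A convex instantiation is given in Sec. 4, and matching lower bounds in Sec. 5.

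Write $H=1/(1-\gamma)$ for the horizon and $p$ for the number of reward features, and suppose that some candidate reward makes the expert optimal. Up to logarithms, a gap $\varepsilon\ll H$ costs the following numbers of rollouts.

| | Rollouts |
|---|---|
| Bound of [11], with Monte-Carlo estimates | $C_f^3\,p\lvert\mathcal A\rvert H^6/\varepsilon^3$ |
| Necessary when rollouts are spread evenly (Th. 3b) | $C_f\,p\lvert\mathcal A\rvert H^6/\varepsilon^3$ |
| Sufficient for the proposed algorithm (Th. 1 and 2) | $C_f\,p\lvert\mathcal A\rvert H^4/\varepsilon^2$ |
| Necessary for any learner restarting from demonstrated states (Th. 3a) | $C_f\,p\lvert\mathcal A\rvert H^4/\varepsilon^2$ |

Earlier work is discussed in Sec. 6.

## 2 Background and Notations

### 2.1 (Inverse) Reinforcement Learning

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, and discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P_\pi$. Rewards have the form $\mathcal R_\theta(s)=\theta^\top\phi(s)$ with $\phi(s)\in\mathbb R^p$. The associated value and optimal value functions are $v^\pi_\theta$ and $v^*_\theta$.

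The expert follows a deterministic policy $\pi_E$ with stationary distribution $\rho_E$. As in [11], a reward is judged by the gap

$$\Delta(\theta)=\mathbb E_{s\sim\rho_E}[v^*_\theta(s)-v^{\pi_E}_\theta(s)].$$

The parameter ranges over a non-empty compact set $\Theta$ on which $\|\mathcal R_\theta\|_\infty\le1$, so $0\le\Delta\le2H$. The user chooses $\Theta$ so as to exclude trivial rewards, for example by fixing the weight of one feature.

We use the same concentration coefficient as [11, 16], and assume it finite:

$$C_f=(1-\gamma)\sum_{k\ge0}\gamma^k\max_{\pi_1,\dots,\pi_k,s}\frac{(\rho_E^\top P_{\pi_1}\cdots P_{\pi_k})(s)}{\rho_E(s)}\ \ge1.$$

The expert feature expectation is $\mu(s,a)=\mathbb E[\sum_{k\ge0}\gamma^k\phi(S_k)]$, where $S_0=s$, the first action is $a$ and the later ones follow $\pi_E$. Define the normalized advantage and its maximum:

$$A_\theta(s,a)=(1-\gamma)\,\theta^\top\big(\mu(s,a)-\mu(s,\pi_E(s))\big),\qquad g_\theta(s)=\max_aA_\theta(s,a)\in[0,2].$$

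If $\pi_E$ is optimal for $\mathcal R_\theta$, then $g_\theta=0$. The performance difference lemma [10] states that, for $S_0\sim\rho_E$ and a trajectory following $\pi$,

$$\mathbb E_{\rho_E}[v^\pi_\theta-v^{\pi_E}_\theta]=H\sum_{k\ge0}\gamma^k\,\mathbb E[A_\theta(S_k,\pi(S_k))].\tag{1}$$

### 2.2 Structured Classification

SCIRL receives $N$ states drawn from $\rho_E$, which we take independent, and their expert actions. Given an estimate $\hat\mu$ of $\mu$, it fits a classifier with score $\theta^\top\hat\mu(s,a)$ and returns its parameter $\theta_c$. Let $\epsilon_c$ be the classification error under $\rho_E$. Let $\epsilon_Q=\theta_c^\top(\hat\mu-\mu)$ and $\bar\epsilon_Q=\mathbb E_{\rho_E}[\max_a\epsilon_Q(s,a)-\min_a\epsilon_Q(s,a)]$. Theorem 1 of [11] reads

$$\Delta(\theta_c)\le C_fH\big(\bar\epsilon_Q+2\gamma H\|\mathcal R_{\theta_c}\|_\infty\,\epsilon_c\big).\tag{2}$$

Among the estimators of [11] covered by this bound, only one needs neither a model nor a parameterization of $\mu$. It runs $K$ rollouts for each demonstrated state and each action, so $n=NK|\mathcal A|$ in total. In the worst case $\bar\epsilon_Q$ is then of order $H/\sqrt K$. Even if $\epsilon_c$ is granted the rate $p/N$ of noiseless classification, the best choice of $N$ and $K$ makes Eq. (2) of order $C_fH^2(p|\mathcal A|/n)^{1/3}$.

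We use the same kind of data. A *rollout* from $(s,a)$ applies $a$ and then follows $\pi_E$. It stops after $\tau$ transitions, where $\tau$ is independent and $\mathbb P(\tau=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. Its mean length is $H$, and $\phi(s)+\gamma H\phi(S_\tau)$ is an unbiased estimate of $\mu(s,a)$.

## 3 Multi-Scale Classification for Inverse Reinforcement Learning

### 3.1 General Algorithm

Fix a budget of $n$ rollouts and $\delta\in(0,1)$. Put $L=\lceil\ln(8n^2/\delta)\rceil$ and $m=n/(4|\mathcal A|L^2)$. For each level $\ell\ge1$, let

$$t_\ell=2^{-\ell},\qquad K_\ell=4^{\ell+1}L,\qquad N_\ell=\Big\lfloor\min\big\{\tfrac N2(\tfrac23)^\ell,\ m4^{-\ell}\big\}\Big\rfloor .$$

An *example of level* $\ell$, written $X$, consists of a state $s\sim\rho_E$, its label $\pi_E(s)$ and, for each action $a$, the average $\hat\mu(s,a)$ of $K_\ell$ independent rollout estimates. Define $\hat A_\theta(X,a)$ and $\hat g_\theta(X)$ like $A_\theta(s,a)$ and $g_\theta(s)$, with $\hat\mu$ in place of $\mu$. We say that $\theta$ *misclassifies* $X$ if $\hat g_\theta(X)>2t_\ell$.

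The training set $\mathcal D_\ell$ holds $N_\ell$ examples of level $\ell$. Since $\sum_\ell N_\ell\le N$, these sets can use disjoint parts of the demonstrations. A non-empty level has $4^\ell\le n$, so there are at most $L$ of them. Each uses at most $4mL|\mathcal A|=n/L$ rollouts, so the budget is respected.

Let $\hat\epsilon_\ell(\theta)$ be the fraction of $\mathcal D_\ell$ misclassified by $\theta$, or zero if $\mathcal D_\ell$ is empty. The training error is the weighted average

$$\hat\epsilon_c(\theta)=\sum_{\ell\ge1}t_\ell\,\hat\epsilon_\ell(\theta)\in[0,1].$$

---

**Algorithm 1**: Multi-scale SCIRL

***Given*** $N$ demonstrations, a budget $n$, a set $\Theta$ and a classification algorithm;

***Build*** the training sets $\mathcal D_\ell$;

***Compute*** $\theta_c\in\Theta$ with the classification algorithm, aiming at a small $\hat\epsilon_c(\theta_c)$;

***Output*** the reward $\mathcal R_{\theta_c}$.

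---

All rollouts are scheduled in advance, and $C_f$ need not be known.

### 3.2 Analysis

Our bound involves the statistical term

$$\varrho=288\,\frac{C_f\,pL}{N}+96\sqrt{\frac{C_f\,p|\mathcal A|L^3}{n}}.$$

It does not assume that the expert is optimal for any reward.

**Theorem 1.** *With probability at least $1-\delta$, every $\theta\in\Theta$, and in particular the output of Alg. 1, satisfies*

$$0\le\mathbb E_{s\sim\rho_E}[v^*_\theta(s)-v^{\pi_E}_\theta(s)]\le\frac{12\,C_f\,\hat\epsilon_c(\theta)+\varrho}{(1-\gamma)^2}.$$

*Proof.* We first relate the gap to the tail of $g_\theta$. Let $\pi^*$ be optimal for $\mathcal R_\theta$ and let $\rho_*^\top=(1-\gamma)\sum_k\gamma^k\rho_E^\top P_{\pi^*}^k$. This is a probability distribution, and $\rho_*\le C_f\rho_E$. By Eq. (1), $\Delta(\theta)\le H^2\mathbb E_{\rho_*}[g_\theta]$. Hence

$$\Delta(\theta)\le H^2\int_0^\infty\min\{1,\ C_f\,\rho_E(g_\theta>u)\}\,du.\tag{3}$$

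Next, we relate this tail to classification errors. Fix $\theta$ and consider a fresh example $X$ of level $\ell$. Given $s$ and $a\neq\pi_E(s)$, the variable $\hat A_\theta(X,a)$ has mean $A_\theta(s,a)$. It is a sum of $2K_\ell$ independent terms, each lying in an interval of length $2/K_\ell$. By Hoeffding's inequality, for either sign,

$$\mathbb P\big(\pm(\hat A_\theta(X,a)-A_\theta(s,a))>t_\ell\ \big|\ s\big)\le e^{-K_\ell t_\ell^2/4}=e^{-L}.\tag{4}$$

For $a=\pi_E(s)$ both advantages are zero.

Let $\epsilon_\ell(\theta)$ be the probability that $\theta$ misclassifies $X$. If $g_\theta(s)>3t_\ell$, Eq. (4) applied to a maximizing action shows that $X$ is misclassified with probability at least $1/2$. So $\rho_E(g_\theta>3t_\ell)\le2\epsilon_\ell(\theta)$. The intervals $[3t_\ell,6t_\ell)$ partition $(0,3)$ and $g_\theta\le2$, so Eq. (3) gives, for all $\theta\in\Theta$,

$$\Delta(\theta)\le3H^2\sum_{\ell\ge1}t_\ell\min\{1,\ 2C_f\,\epsilon_\ell(\theta)\}.\tag{5}$$

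We now pass to training errors, using the relative Vapnik–Chervonenkis inequality [1, Th. 5.1]. Take $k$ i.i.d. examples and a class of events with growth function $\Pi$. With probability at least $1-\delta'$, the probability $\epsilon$ and the frequency $\hat\epsilon$ of each event of the class satisfy

$$\epsilon-\hat\epsilon\le2\sqrt{\epsilon\,\big(\ln\Pi(2k)+\ln(4/\delta')\big)/k}.$$

This implies $\epsilon\le2\hat\epsilon+4(\ln\Pi(2k)+\ln(4/\delta'))/k$.

Consider a non-empty level. The errors of $\theta$ on $2N_\ell$ examples are determined by its membership in $h=2N_\ell(|\mathcal A|-1)<2n$ half-spaces of $\mathbb R^p$. Thus $\Pi(2N_\ell)\le\sum_{i\le p}\binom hi\le(2n)^p$. Take $\delta'=\delta/n$ and a union bound over the at most $n$ non-empty levels. Since $p\ln(2n)+\ln(4n/\delta)\le pL$, we have with probability at least $1-\delta$, for all $\theta$ and $\ell$,

$$\epsilon_\ell(\theta)\le2\hat\epsilon_\ell(\theta)+\frac{8pL}{N_\ell+1}.\tag{6}$$

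For empty levels this inequality is trivial.

It remains to sum over levels. By construction, $1/(N_\ell+1)\le\frac2N(\frac32)^\ell+4^\ell/m$. Let $\lambda>0$ and $u=\sqrt{\lambda/m}$. Then

$$\sum_{\ell\ge1}t_\ell\min\Big\{1,\frac{\lambda}{N_\ell+1}\Big\}\le\frac{2\lambda}N\sum_{\ell\ge1}\Big(\frac34\Big)^\ell+\sum_{\ell\ge1}\min\Big\{t_\ell,\frac{u^2}{t_\ell}\Big\}\le\frac{6\lambda}N+4\sqrt{\frac\lambda m}.\tag{7}$$

Indeed, the last sum splits at $t_\ell=u$ into two geometric series, each at most $2u$. Substituting Eq. (6) in Eq. (5) and using Eq. (7) with $\lambda=16C_fpL$ proves the theorem. □

Eq. (3) contains the bound of [11]. For any estimate $\hat\mu$, let $\pi_c$ be greedy for $\theta^\top\hat\mu$, and let $\chi$ denote the indicator function. Comparing a best action with $\pi_c(s)$, and then $\pi_c(s)$ with $\pi_E(s)$, gives

$$Hg_\theta(s)\le\max_a\epsilon_Q(s,a)-\min_a\epsilon_Q(s,a)+2\gamma H\|\mathcal R_\theta\|_\infty\,\chi_{\{\pi_c(s)\ne\pi_E(s)\}}.$$

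So the right-hand side of Eq. (2) is at least $C_fH^2\mathbb E_{\rho_E}[g_\theta]$, which is at least that of Eq. (3). In particular, no classifier over $\Theta$ and no estimate of $\mu$, even an exact one, can bring the bound (2) below

$$\Delta_0=C_fH^2\min_{\theta\in\Theta}\mathbb E_{\rho_E}[g_\theta].$$

We must still check that the rollout noise has not simply moved into the training error. The tolerances prevent this.

**Corollary 1.** *Let $\theta_c$ minimize $\hat\epsilon_c$ over $\Theta$. Then*

$$\mathbb E[\Delta(\theta_c)]\le24\Delta_0+H^2\varrho+4H\delta.$$

*If $\pi_E$ is optimal for some parameter in $\Theta$, then $\Delta(\theta_c)\le H^2\varrho$ with probability at least $1-2\delta$.*

*Proof.* Let $\theta^\circ$ attain the minimum in $\Delta_0$. There are at most $n$ pairs of a training example and an action. By Eq. (4), outside an event of probability at most $ne^{-L}\le\delta/(8n)$,

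$$\hat g_{\theta^\circ}(X)\le g_{\theta^\circ}(s)+t_\ell\quad\text{for all $\ell$ and all $X\in\mathcal D_\ell$},\tag{8}$$

where $s$ is the state of $X$. An error of $\theta^\circ$ at level $\ell$ then requires $g_{\theta^\circ}(s)>t_\ell$. Therefore

$$\hat\epsilon_c(\theta_c)\le\hat\epsilon_c(\theta^\circ)\le Y:=\sum_{\ell:N_\ell\ge1}\frac{t_\ell}{N_\ell}\sum_{X\in\mathcal D_\ell}\chi_{\{g_{\theta^\circ}(s)>t_\ell\}}.$$

Since $\sum_\ell t_\ell\chi_{\{g>t_\ell\}}\le2g$ for $g\ge0$, we have $\mathbb E[Y]\le2\mathbb E_{\rho_E}[g_{\theta^\circ}]$. This is zero when the expert is optimal for some parameter in $\Theta$. Apply Th. 1, and use $\Delta\le2H$ on the two exceptional events. □

## 4 A Practical Approach

Minimizing a classification error can be hard, so we give convex alternatives. Assume that $\Theta$ is convex, and consider the program

$$\min_{\theta\in\Theta}\|\theta\|_2^2\quad\text{s.t.}\quad\hat A_\theta(X,a)\le2t_\ell\quad\text{for all }\ell,\ X\in\mathcal D_\ell,\ a\in\mathcal A.\tag{9}$$

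It has $p$ variables and at most $n$ linear constraints. If it is infeasible, we return any element of $\Theta$. A leave-one-out argument from scenario optimization [2] removes most of the logarithms of Th. 1.

**Theorem 2.** *Assume that $\Theta$ is convex and that $\pi_E$ is optimal for some $\theta_E\in\Theta$. Take $\delta=1/2$, so that $L=\lceil2\ln(4n)\rceil$. The output $\theta_c$ of program (9) satisfies*

$$\mathbb E[\Delta(\theta_c)]\le\frac1{(1-\gamma)^2}\left(72\,\frac{C_f\,p}N+49\,L\sqrt{\frac{C_f\,p|\mathcal A|}{n}}\right).$$

*Proof.* Let $F$ be the event that $\theta_E$ is feasible. As in Eq. (8), $\mathbb P(F)\ge1-1/(8n)$. Fix a non-empty level $\ell$ and add to it a fresh example $X_0$. Let $F^+$ be the event that $\theta_E$ is feasible for the enlarged program. By Eq. (4), $\mathbb P(F\setminus F^+)\le|\mathcal A|e^{-L}\le1/(N_\ell+1)$.

On $F^+$, the enlarged program has a unique solution $\theta^+$. Each example defines a convex set, made of the parameters that do not misclassify it. These sets and the convex set $\{\theta\in\Theta:\|\theta\|_2<\|\theta^+\|_2\}$ have no common point. By Helly's theorem, at most $p+1$ of them already have none. The last set is among these, since all the others contain $\theta^+$. So at most $p$ examples determine $\theta^+$, and removing any other example leaves the solution unchanged.

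If $\theta_c$ misclassifies $X_0$, then removing $X_0$ changes the solution. The $N_\ell+1$ examples of level $\ell$ are exchangeable, and $F^+$ is symmetric in them. Hence

$$\mathbb E[\epsilon_\ell(\theta_c)\chi_F]\le\frac p{N_\ell+1}+\mathbb P(F\setminus F^+)\le\frac{2p}{N_\ell+1}.$$

The final bound is trivial for empty levels. Eq. (5), Jensen's inequality and Eq. (7) with $\lambda=4C_fp$ now give

$$\mathbb E[\Delta(\theta_c)]\le3H^2\Big(\frac{24C_fp}N+16L\sqrt{C_fp|\mathcal A|/n}\Big)+\frac{2H}{8n},$$

which implies the claim. □

When the expert may be suboptimal for all of $\Theta$, one can minimize the convex hinge loss

$$J(\theta)=\sum_{\ell:N_\ell\ge1}\frac1{N_\ell}\sum_{X\in\mathcal D_\ell}\max\{0,\ \hat g_\theta(X)-t_\ell\}.$$

We have $\hat\epsilon_c\le J$. Under Eq. (8), $J(\theta^\circ)$ is bounded by a sum of at most $L$ empirical means of $g_{\theta^\circ}$. The proof of Cor. 1 therefore applies to a minimizer of $J$, with $12L$ in place of $24$.

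## 5 Lower Bounds

We compare Alg. 1 with a large class of methods. A *learner* knows $\mathcal S$, $\mathcal A$, $\gamma$, $\phi$, $\Theta$ and even $\pi_E$, but not the dynamics. It receives independent states $s_1,\dots,s_N\sim\rho_E$, simulates at most $T$ transitions and outputs $\hat\theta\in\Theta$.

The transitions are grouped in episodes, each starting from one of the $s_i$. Starting states, actions and episode lengths may all be chosen adaptively and at random, so the learner is free to run reinforcement learning. It is *$K$-limited* if at most $K$ episodes begin with any given pair $(s_i,a)$.

We write $n=(1-\gamma)T$ for the budget measured in rollouts. This matches the earlier use of $n$ up to a constant: by a Chernoff bound, $n$ rollouts exceed $\lceil2nH\rceil$ transitions with probability at most $e^{-n/4}$.

Fix $\gamma\ge1/2$, $p\ge2$, $|\mathcal A|\ge2$ and $C>20$. Call a problem *admissible* if it has these $\gamma$, $p$ and $|\mathcal A|$, if $C_f\le C$, and if the expert is optimal for some element of $\Theta=\{1\}\times[-1,1]^{p-1}$. The state space may have any finite size.

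**Theorem 3.** *There is a universal constant $c>0$ such that the following holds for all $N,T,K\ge1$.*

*(a) For every learner, some admissible problem has*

$$\mathbb E[\Delta(\hat\theta)]\ge c\min\Big\{H,\ H^2\Big(\frac{Cp}N+\sqrt{\frac{Cp|\mathcal A|}n}\Big)\Big\}.$$

*(b) For every $K$-limited learner, some admissible problem has*

$$\mathbb E[\Delta(\hat\theta)]\ge\frac c{\ln^{5/2}(8N)}\min\Big\{H,\ H^2\Big(\frac{Cp}{NK}\Big)^{1/3}\Big\}.$$

*(c) For every learner that only plays expert actions, some admissible problem has $\mathbb E[\Delta(\hat\theta)]\ge cH$.*

*Proof.* We build MDPs in which an action slightly biases a hidden ticket, which is paid about $H$ steps later. A policy can accumulate these small gains, whereas an episode tells the learner no more than one coin toss.

**Step 1: construction.** Put $\alpha=1-\gamma$, $d=p-1$, $B=|\mathcal A|-1$ and $\kappa=20/C$. The actions are $0,\dots,B$, and $\pi_E\equiv0$. The following parameters will be chosen in Step 5:

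- numbers $0<q\le1/2$ and $0<t\le b\le1/4$ with $qb\le\alpha$;
- finitely supported laws $\nu_0$ on $[-b,-t]^B$ and $\nu_1$ on $[-b,t]^B$, with the same mean.

Let $\beta=\nu_1(\max_ax_a=t)$. Let $e_0,\dots,e_d$ be the canonical basis of $\mathbb R^p$, so that $\theta_0=1$ on $\Theta$, and let $W_j=\{\pm e_0,\pm e_j\}$.

A state is a tuple $(j,w,\sigma,y,z)$. It has an index $j\in\{1,\dots,d\}$, a feature vector $\phi=w\in\bigcup_iW_i$, a sign $\sigma\in\{-1,0,1\}$, a ticket $y\in W_j\cup\{0\}$ and a tag $z=(\xi,x^0,x^1)\in\{0,1\}\times\operatorname{supp}\nu_0\times\operatorname{supp}\nu_1$. Note that $\|\mathcal R_\theta\|_\infty=1$ on $\Theta$.

The MDP depends on a vector $\omega\in\{-1,0,1\}^d$. The *bias* $x$ of a state is $x^1$ if $\xi=1$ and $\sigma\omega_j=1$, and is $x^0$ otherwise. Under action $a$, the next state is drawn as follows.

1. With probability $\alpha$ there is a *renewal*. If $y\ne0$, then with probability $1/2$ we set $w'=y$. In all other cases $w'$ is drawn uniformly from $W_j$. Independently, $j'$ is uniform and $y'$ is uniform on $W_{j'}\cup\{0\}$.
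2. Without a renewal, $(j,w,y)$ is unchanged, with one exception. If $y=0$, $\sigma\ne0$ and $a\ne0$, then $y'=\pm e_0$ with probabilities $(b\pm x_a)/2$, $y'=-\sigma e_j$ with probability $t$, and $y'=0$ otherwise.
3. In both cases $\sigma$, $\xi$, $x^0$ and $x^1$ are redrawn independently. The sign is $\pm1$ with probability $q/2$ each, $x^0\sim\nu_0$ and $x^1\sim\nu_1$. The bit $\xi$ equals $1$ with probability $\kappa$ if $a=0$, and surely if $a\ne0$.

The hard problems have $\omega\in\{\pm1\}^d$. Zero entries only serve for comparison.

**Step 2: admissibility.** Under $\rho_E$, the blocks $(j,y)$, $w$ and $(\sigma,z)$ are independent. The pair $(j,y)$ is uniform, $w$ is uniform on $W_i$ for a uniform $i$, and $(\sigma,z)$ follows rule 3 with $a=0$. This law does not depend on $\omega$.

Start from $\rho_E$ and act arbitrarily. Renewal times and indices do not depend on the actions. Before the first renewal, $(j,w)$ keeps its initial law. Afterwards, $w\in W_i$, where the previous index $i$ and the current index $j$ are independent and uniform. So at any time the law of $(j,w)$ is at most $4$ times its law under $\rho_E$. Including the ticket costs a factor $5$, and including $(\sigma,z)$ a factor $1/\kappa$. Hence $C_f\le20/\kappa=C$.

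Under the expert, $\mathbb E[w']=\gamma w+\alpha y/2$ and $\mathbb E[y']=\gamma y$. The Bellman equation is thus solved by

$$v^{\pi_E}_\theta=\frac{\theta^\top w}{1-\gamma^2}+\frac{\gamma\alpha\,\theta^\top y}{2(1-\gamma^2)^2}.$$

It follows that $A_\theta(s,a)=0$ unless $y=0$, $\sigma\neq0$ and $a\ne0$. In that case,

$$A_\theta(s,a)=c_\gamma\,(x_a-t\sigma\theta_j),\qquad c_\gamma=\frac{\gamma^3}{2(1+\gamma)^2}\ge\frac1{36}.\tag{10}$$

Let $\omega\in\{\pm1\}^d$ and $\theta_E=(1,\omega)$. If $\sigma=\omega_j$ then $x_a\le t$, and if $\sigma=-\omega_j$ then $x_a\le-t$. So $A_{\theta_E}\le0$ everywhere, and the expert is optimal for $\theta_E$.

**Step 3: the cost of a wrong sign.** Call a state *good* if $y=0$, $\sigma=\omega_j$, $\xi=1$ and $\max_ax^1_a=t$. Let $\pi$ play an action with $x^1_a=t$ in good states, action $1$ when $\sigma=0$, and action $0$ elsewhere. By Eq. (10), its advantage is $c_\gamma t(1-\omega_j\theta_j)\ge0$ in good states and zero in the others.

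Condition on the initial index. For $k\ge1$, the probability that $S_k$ is good and still has this index is at least

$$\tfrac15\,\gamma^k\,(1-2qb)^{k-1}\,(1-q)\,\tfrac{q\beta}2 .$$

The five factors correspond to the following successive requirements:

- the initial ticket is $0$;
- no renewal occurs;
- the ticket stays at $0$ for $k-1$ steps (signs are fresh, so each step fails with probability at most $q(b+t)\le2qb$);
- the sign at time $k-1$ is $0$, so that $\pi$ plays $1$ and forces $\xi=1$;
- the last sign and tag are those of a good state.

Moreover,

$$\sum_{k\ge1}\gamma^{2k}(1-2qb)^{k-1}\ge\frac{\gamma^2}{2\alpha+2qb}\ge\frac H{16}.$$

By Eq. (1), for all $\theta\in\Theta$,

$$\Delta(\theta)\ge\frac{H^2q\beta t}{11520}\cdot\frac{\#\{j:\omega_j\theta_j\le0\}}d.\tag{11}$$

**Step 4: reduction to coins.** Replace each state by $M=8(N+T)^2$ copies, the copy number being redrawn uniformly at each transition. Then rename the states by a uniformly random permutation that preserves $(j,w,\sigma)$. This affects neither $\phi$, nor $\pi_E$, nor Steps 2 and 3.

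Drawing the at most $N+T$ copy numbers without replacement changes the experiment by at most $1/8$ in total variation. All sampled states are then distinct. The name of each new state is uniform among the unused names with the same $(j,w,\sigma)$, so the learner could draw it by itself. Up to an error of $1/8$ in probabilities, we may thus assume that the learner observes only $(j,w,\sigma)$.

Now consider the following game. A player sees the components $(j,w,\sigma,y)$ of $s_1,\dots,s_N$. For each $i$ and $a\ne0$, it may repeatedly toss a $\pm1$ coin of mean $2x_{i,a}$, where $x_i$ is the bias of $s_i$. We claim that this player can simulate the learner's episodes.

The tag of a non-initial state of an episode is unobserved and affects a single transition. Its vectors $x^0$ and $x^1$ are fresh, and the law of that transition is affine in the bias. Since $\nu_0$ and $\nu_1$ have the same mean, this bias can be replaced by the common mean. An episode beginning with $(s_i,a)$ therefore involves no unknown other than $x_{i,a}$, and none at all if $a=0$.

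This unknown matters only if the first transition falls under the exception of rule 2. It then acts on the ticket, which has no visible effect before the first renewal and is erased by it. Let $G_u$ be the conditional law of $w'$ at this renewal, given its time and the observations so far, when $x_{i,a}=u$. Non-zero tickets do not change between renewals, so

$$G_u=G_0+\tfrac u4(\delta_{e_0}-\delta_{-e_0}),$$

where $\delta_w$ is the point mass at $w$. The player can compute $G_0$, which gives mass at least $1/8$ to each of $\pm e_0$. It samples from $G_{x_{i,a}}$ as follows. With probability $1/4$, it returns $e_0$ times a toss of coin $(i,a)$. Otherwise, it draws from $\frac43\big(G_0-\frac18\delta_{e_0}-\frac18\delta_{-e_0}\big)$. This proves the claim.

Each episode uses at most one toss, and only if it contains a renewal. So the expected number of tosses is at most $\alpha T=n$. A $K$-limited learner tosses each coin at most $K$ times. A learner that only plays expert actions tosses none.

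**Step 5: choice of the parameters.** We use Assouad's method [20]. Let $\mathbb P_\omega$ be the law of the player's transcript, and let $\omega^j$ be $\omega$ with its $j$-th entry set to $0$. Suppose that for every $\omega\in\{\pm1\}^d$,

$$\frac1d\sum_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le\frac14.\tag{12}$$

The law $\mathbb P_{\omega^j}$ does not depend on $\omega_j$. Under it, the event $\{\omega_j\hat\theta_j\le0\}$ has probability at least $1/2$ on average over $\omega_j$. For the original learner, the expected fraction of wrong signs, averaged over $\omega$ and the renaming, is then at least $\frac12-\frac14-\frac18=\frac18$. By Eq. (11), some admissible problem has

$$\mathbb E[\Delta(\hat\theta)]\ge10^{-5}H^2q\beta t.\tag{13}$$

We give three choices of parameters that satisfy Eq. (12). In the first two, $\nu_0$ is the point mass at $(-t,\dots,-t)$, and $\nu_1$ adds $\pm2t$, with a fair sign, to one uniformly chosen coordinate of this vector. We then take $b=3t$, and $\beta=1/2$.

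*Few demonstrations.* Take $t=1/12$ and $q=\min\{\alpha,d/(2\kappa N)\}$. The games for $\omega$ and $\omega^j$ have the same coins unless some $s_i$ has index $j$, sign $\omega_j$ and $\xi=1$. This has probability at most $Nq\kappa/(2d)\le1/4$. So Eq. (13) holds, and is of order

$$\min\{H,\ H^2Cp/N\}.\tag{14}$$

If no coin is ever tossed, Eq. (12) also holds with $q=\alpha$. This proves (c).

*Few transitions.* Take $q=1/2$ and $t=\min\{\alpha/6,\ \frac1{80}\sqrt{Bd/(\kappa n)}\}$. For a given $j$, stop the game just before the number of tosses at states of index $j$ exceeds $n_0=8n/d$. Then $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$ is at most the distance between the stopped games plus the $\mathbb P_\omega$-probability of stopping. By Markov's inequality, the latter is at most $1/8$ on average over $j$.

Under $\omega^j$, all coins of index $j$ have mean $-2t$, so the numbers of tosses are independent of the tags of these states. Under $\omega$, the tag changes the mean of a given such coin with probability at most $\kappa/B$, and then by $4t$. All means lie in $[-\frac12,\frac12]$, so a toss of a changed coin has Kullback–Leibler divergence at most $(4t)^2/(1-\frac14)\le22t^2$.

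Apply the chain rule conditionally on $s_1,\dots,s_N$, with expectations under $\omega^j$, and then average. For the stopped games, this gives

$$\mathrm{KL}(\mathbb P_{\omega^j}\,\|\,\mathbb P_\omega)\le22\,t^2\,\frac\kappa B\,n_0\le\frac1{32}.$$

By Pinsker's inequality their distance is at most $1/8$, so Eq. (12) holds. Eq. (13) is now of order $\min\{H,\ H^2\sqrt{Cp|\mathcal A|/n}\}$. Taking the larger of this and Eq. (14) proves (a).

*Few episodes per pair.* Take $r=\lceil\log_2(4N)\rceil\ge2$, $q=1/2$, $b=\min\{\alpha,1/(4\sqrt K)\}$ and $t=b/(2r^2)$. Let $U+r$ be binomial with parameters $(2r,1/2)$. Set $x_1=t-2tU^2$, and $x_a=-t$ for $a\ge2$. Let $\nu_0$ and $\nu_1$ be the laws of $x$ given that $U$ is odd and even, respectively. Their supports are as required.

For every polynomial $f$ of degree less than $2r$, we have $\mathbb E[(-1)^Uf(U)]=0$, since this is a multiple of a finite difference of order $2r$. So both parities have probability $1/2$, and the moments of $x_1$ of order less than $r$ agree under $\nu_0$ and $\nu_1$. In particular the means agree. Also, $\beta=2\binom{2r}r4^{-r}\ge r^{-1/2}$.

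Reveal $K$ tosses of every coin to the player. Under either prior, the tosses $\zeta\in\{\pm1\}^K$ of coin $(i,1)$ have density

$$\sum_{I\subseteq\{1,\dots,K\}}\mathbb E[(2x_1)^{|I|}]\prod_{k\in I}\zeta_k$$

with respect to the uniform law. By the Cauchy–Schwarz inequality and Parseval's identity, the squared total variation distance between the two laws is at most

$$\sum_{k\ge r}\binom Kk(2b)^{2k}\le\sum_{k\ge r}\frac{(4Kb^2)^k}{k!}\le4^{-r}.$$

The tosses are independent across the $N$ states, so $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le N2^{-r}\le1/4$. Eq. (13) is then of order $r^{-5/2}\min\{H,\ H^2/\sqrt K\}$. Combining this with Eq. (14) and the inequality $\max\{Cp/N,\ K^{-1/2}\}\ge(Cp/(NK))^{1/3}$ proves (b). □

Since $\Delta\le2H$, Th. 2 and part (a) determine the minimax gap. The term in $N$ is tight up to a constant, and the term in $n$ up to a factor $\log n$. For $\varepsilon$ below a small multiple of $H$, a gap $\varepsilon$ takes $\Theta(CpH^2/\varepsilon)$ demonstrations and $\tilde\Theta(Cp|\mathcal A|H^5/\varepsilon^2)$ transitions.

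Part (b) applies to the Monte-Carlo scheme of [11], for which $NK=n/|\mathcal A|$. Neither a sharper analysis nor a better classifier could give the rate of Th. 2 with that scheme, so the training set had to change.

Part (c) applies to the heuristic of [11] that uses expert trajectories only, whose analysis was left open there. Any non-trivial guarantee for it needs assumptions beyond a bounded $C_f$ and an optimal expert.

## 6 Related Works

The closest work is [11], from which we take the criterion and the use of $\mu$ as a feature map. Its cascaded variant [12] has a bound of the same form as Eq. (2), with a regression error in place of $\bar\epsilon_Q$. If $\mu$ is known exactly, the problem becomes noiseless inverse optimization. Fatemi et al. [4] recently obtained a tight error of order $p/N$ in that setting through scenario optimization [2]. The first term of Th. 2 rests on the same idea. Their setting has no rollout noise, horizon or distribution shift.

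Other finite-sample analyses of IRL treat tabular or linear MDPs [13, 15, 23], or entropy-regularized models of the expert [17, 21]. In [13], the gap $\Delta$ appears as the non-compatibility of a reward. Our bounds do not depend on the number of states, and constrain the dynamics only through $C_f$. Restarts from expert states [19] and queries to the expert [22] have also been studied for imitation, where the output is a policy.

Uneven allocation of simulations is an old idea. It is used in classification-based policy iteration [3]. In nested simulation, even allocation gives a cube-root rate [8], and multilevel Monte-Carlo restores a square root [6, 18]. The exponent of $n$ alone is therefore familiar. However, estimating $\mathbb E_{\rho_E}[g_\theta]$ in this way gives an additive error that is then multiplied by $C_f$, and the differences between levels do not preserve convexity. Our levels are separate one-sided tests, closer to Levin's work investment strategy in property testing [7]. Together with the truncation in Eq. (3), they give $\sqrt{C_f}$ and a convex program.

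The lower bounds borrow three devices: hiding latent states in a large state space, as in [5], searching for a rare biased coin [9], and matching moments [14]. To our knowledge, the rates of Th. 1 and 2, the delayed-ticket MDP and the bounds of Th. 3 are new.

## 7 Conclusion

We have shown that IRL by structured classification does not need an accurate feature expectation on most demonstrations. Training at several accuracy levels improves the guarantee of SCIRL from $C_f\,n^{-1/3}$ to $\sqrt{C_f/n}$. The full bound is optimal up to a logarithm among learners that restart from demonstrated states. Two questions remain open: whether this logarithm is necessary, and how much a learner gains if it may restart from any state it has visited.
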